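\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\Redraw}{Redraw}

\title{A Short Proof of the Tight Bounds for\\ Differentially Private Anonymized Histograms}
\author{Claude}
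\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Manurangsi~\cite{Man22} showed that releasing the anonymized histogram of $n$ users with $\eps$-differential privacy (DP) costs an expected $\ell_1$-error of $\Omega(\sqrt{n\log(1/\eps)/\eps})$ in the high-privacy regime. In this note, we give a short proof of this theorem directly from the definition of DP. It has explicit constants and covers $(\eps,\delta)$-DP whenever $\eps+\delta\le 1/2$. We also simplify the other result of that paper, an algorithm with error $O(\sqrt n/e^{\eps})$ in the low-privacy regime $\eps\ge1$.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ users belongs to one bucket from an unbounded universe. The \emph{histogram} of this dataset records the number of users in each bucket. We want to publish information about it subject to \emph{differential privacy (DP)}, where two datasets are neighbors if one is the other with one extra user.

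\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
Let $\eps>0$ and $\delta\ge0$. We call a randomized algorithm $\cA$ $(\eps,\delta)$-DP if the inequality $\Pr[\cA(\cD)\in S]\le e^{\eps}\Pr[\cA(\cD')\in S]+\delta$ holds for all neighbors $\cD,\cD'$ and all events $S$. The case $\delta=0$ is called $\eps$-DP.
\end{definition}

The \emph{anonymized histogram} is what remains after the bucket labels are erased and the counts are sorted: the histogram $(1,4,2)$ becomes $(4,2,1)$. Degree sequences of graphs~\cite{HLMJ09} and password frequency lists~\cite{BDB16} are two examples. We measure the quality of a private estimate by its expected $\ell_1$-distance from the true sorted vector.

Blocki et al.~\cite{BDB16} achieved error $O(\sqrt n/\eps)$, and Ald\`a and Simon~\cite{AS18} proved a lower bound of $\Omega(\sqrt{n/\eps})$ for small $\eps \geq \Omega(1/n)$. Suresh~\cite{Sur19} reduced the error to $O(\sqrt{n\log(1/\eps)/\eps})$ for small $\eps$ (the ``high-privacy'' regime) and to $O(\sqrt n/e^{c\eps})$, for a constant $c>0$, when $\eps>1$ (the ``low-privacy'' regime). Manurangsi~\cite{Man22} then settled both regimes. He proved that the first of Suresh's bounds is optimal, and that the second can be improved to the optimal $O(\sqrt n/e^\eps)$. Later work has studied how to recover the anonymized histogram from a noised histogram~\cite{GKKM22,WP24,HIPS26}. We are not aware of any proof of the tight lower bound other than the original one.

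\section{Our Contributions}

Our main contribution is a simpler proof of the lower bound~\cite[Theorem~7]{Man22}. The proof consists of Fact~\ref{fact:group} and Section~\ref{sec:lb}, and it uses no outside result. The original theorem assumes $\frac{\log n}{n}<\eps<10^{-6}$ and $\delta<0.1\eps$, whereas we need only $\eps+\delta\le1/2$. We also reprove the upper bound~\cite[Theorem~6]{Man22}, with an algorithm whose post-processing is just counting and sorting.

Table~\ref{table:summary} lists the bounds. The appendices are not needed for either theorem. They show that the same tools handle unknown $n$ and give the two matching bounds.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Regime & Bound & $\ell_1$ Error & Due to & This Note\\
\hline
Low-Privacy & Upper & $O(\sqrt n/e^\eps)$ & \cite{Man22} & Theorem~\ref{thm:alg}\\
($\eps\ge1$) & Lower & $\Omega(\sqrt n/e^\eps)$ & \cite{Sur19,Man22} & Lemma~\ref{lem:lb-low}\\
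\hline
High-Privacy & Upper & $O(\sqrt{n\log(1/\eps)/\eps})$ & \cite{Sur19} & Lemma~\ref{lem:alg-high}\\
($\frac{\log n}{n}\le\eps\le\frac12$) & Lower & $\Omega(\sqrt{n\log(1/\eps)/\eps})$ & \cite{Man22} & Theorem~\ref{thm:lb}\\
\hline
\end{tabular}
\caption{The optimal errors under $\eps$-DP, and where they are reproved.}
\label{table:summary}
\end{table}

\subsection{Proof Overview}
\label{sec:overview}

As in~\cite{BDB16,AS18,Man22}, we identify an anonymized histogram with an \emph{integer partition}: a non-increasing sequence $\bp=(p_1,p_2,\dots)$ of non-negative integers with a finite sum, called its \emph{size}. Neighboring datasets correspond to partitions at $\ell_1$-distance one.

\paragraph{Algorithm for the Low-Privacy Regime.}
Suresh~\cite{Sur19} noises the large counts directly and handles the small ones through the conjugate partition. Manurangsi~\cite{Man22} observed that separating the two parts by rank costs no privacy. He repairs each noisy part by isotonic regression and then merges them.

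We keep the idea of a data-independent cut, but place it along the diagonal of the Young diagram. The diagram then falls into at most $2\sqrt n$ straight segments, whose lengths are, up to a shift, the classical Frobenius coordinates (see~\cite[Section~I.1]{Mac95}). We add noise to the lengths and draw the segments again. Each unit of noise affects at most one cell, so no regression is needed.

\paragraph{Lower Bound for the High-Privacy Regime.}
The proof in~\cite{Man22} starts from a target error $\Delta$. At each of logarithmically many scales, it derives a base count and a step size from $\Delta$ by rounding. It then shows that the resulting encoding of boolean vectors has bounded distortion, decodes the algorithm's output to the nearest codeword, and checks an implicit inequality in $\Delta$ to see that the decoded vector is private. A separate lower bound for boolean vectors gives the contradiction.

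We start instead from the number $k\approx1/\eps$ of users that privacy can hide. One way to add exactly $k$ users is to raise $k/g$ equal counts by $g$. So take \emph{any} integers $0=v_0<v_1<\dots<v_m$ whose gaps $g_j=v_j-v_{j-1}$ divide $k$. For each $j$, let a coin decide whether the input has $k/g_j$ counts equal to $v_{j-1}$ or $k/g_j$ counts equal to $v_j$. A private algorithm misses each of these counts by $\Omega(g_j)$ on average. Whatever the sequence, we get
\[
\text{error}=\Omega(km)\qquad\text{and}\qquad\text{size}\le k\sum_{j=1}^m\frac{v_j}{g_j}.
\]
Equal gaps give size $O(km^2)$, and hence the rate $\sqrt{nk}$ of~\cite{AS18}. If $k$ is a power of two, we can use each of its $L\approx\log k$ divisors equally often as a gap. The size drops to $O(km^2/L)$, and the error is $\Omega(\sqrt{nkL})$. This is the entire argument. The rounding at each scale, the distortion estimates, the decoder, the implicit inequality and the auxiliary boolean problem all disappear.

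We stress that the dyadic shape of the hard inputs comes from~\cite{Man22}; our contribution is the exact construction and its direct analysis. Perturbations at geometrically growing scales go back at least to Birg\'e's lower bound for monotone densities~\cite{Bir87a}. Averaging two-point comparisons over independent coins is Assouad's method~\cite{Ass83}. Its private form, including the dependence on $\eps+\delta$, was developed by Acharya et al.~\cite{ASZ21}.

\section{Notations and Preliminaries}

Logarithms are to base 2, $\N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. Finite vectors are padded with zeros.

\subsection{Integer Partition}
\label{sec:partition}

Let $\cI_{\le n}$ be the set of partitions of size at most $n$. The \emph{error} of an algorithm $\cA$ on $\cI_{\le n}$ is $\max_{\bp\in\cI_{\le n}}\E[\|\cA(\bp)-\bp\|_1]$. Our algorithms output partitions. Our lower bounds apply even if $\cA$ knows $n$, is private only on $\cI_{\le n}$, and outputs arbitrary real sequences.

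The rest of this subsection is used only for the algorithms. The \emph{Young diagram} of $\bp$ is the set of cells $\{(i,j)\in\N^2 : j\le p_i\}$, where $(i,j)$ lies in row $i$. We divide $\N^2$ into the \emph{rays}
\[
A_i=\{(i,j): j\ge i\}\quad\text{and}\quad B_i=\{(j,i): j>i\}\qquad(i\in\N).
\]
The diagram meets each ray in an initial segment. Let $a_i$ and $b_i$ be the lengths of the segments in $A_i$ and $B_i$. Neighboring partitions differ in one cell, so their vectors $(\ba,\bb)$ are at $\ell_1$-distance one. If $\bp\in\cI_{\le n}$, then $a_i=b_i=0$ for $i>\sqrt n$, because a diagram that meets $A_i$ or $B_i$ contains $[i]\times[i]$.

For finitely supported integer vectors $\hat\ba,\hat\bb$, define the partition $\Redraw(\hat\ba,\hat\bb)$ as follows. Mark the first $\max\{\hat a_i,0\}$ cells of each $A_i$ and the first $\max\{\hat b_i,0\}$ cells of each $B_i$. Count the marked cells in each row, and sort these counts.

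\begin{observation}\label{obs:redraw}
$\|\Redraw(\hat\ba,\hat\bb)-\bp\|_1\le\|\hat\ba-\ba\|_1+\|\hat\bb-\bb\|_1$.
\end{observation}

\begin{proof}
The right-hand side bounds the number of cells on which the marked set and the diagram disagree. It therefore bounds the distance between $\bp$ and the unsorted row counts. Since $\bp$ is sorted, swapping two row counts that are out of order cannot increase this distance.
\end{proof}

\subsection{Differential Privacy}

\subsubsection{Group Privacy}

We use the standard group privacy property in an additive form.

\begin{fact}\label{fact:group}
Let $\cA$ be $(\eps,\delta)$-DP on $\cI_{\le n}$, and let $\bp,\bq\in\cI_{\le n}$ satisfy $\bp\le\bq$ coordinatewise. For every event $S$, we have $\Pr[\cA(\bq)\in S]-\Pr[\cA(\bp)\in S]\le(\eps+\delta)\|\bq-\bp\|_1$.
\end{fact}

\begin{proof}
Call the two probabilities $Q$ and $P$. For neighbors, $P\ge e^{-\eps}(Q-\delta)\ge Q-\eps-\delta$. In general, walk from $\bp$ to $\bq$ by repeatedly adding one to the first coordinate that is too small. The walk stays in $\cI_{\le n}$ and takes $\|\bq-\bp\|_1$ steps.
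\end{proof}

\subsubsection{Geometric Mechanism}
\label{sec:geom}

The distribution $\Geo(e^{-\eps})$ gives each $z\in\Z$ a mass proportional to $e^{-\eps|z|}$. A sample $Z$ has $\E[|Z|]=1/\sinh\eps$ and $\E[Z^2]=2e^{-\eps}/(1-e^{-\eps})^2$. Suppose that an integer vector changes by at most one in $\ell_1$ between neighboring inputs. Adding an independent sample to each of its coordinates is then $\eps$-DP~\cite{GRS12}, since a shift by one changes each mass by a factor of at most $e^\eps$.

\section{Algorithm in the Low-Privacy Regime}
\label{sec:alg}

Algorithm~\ref{alg:rays} applies the geometric mechanism to the segment lengths.

\begin{algorithm}[ht]
\caption{NoisyRays$_{\eps,n}(\bp)$}
\label{alg:rays}
\begin{algorithmic}[1]
\STATE $s\leftarrow\lfloor\sqrt n\rfloor$
\STATE $\hat\ba\leftarrow(a_1,\dots,a_s)+\Geo(e^{-\eps})^{\otimes s}$
\STATE $\hat\bb\leftarrow(b_1,\dots,b_s)+\Geo(e^{-\eps})^{\otimes s}$
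\RETURN $\Redraw(\hat\ba,\hat\bb)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\eps\ge1$ and $n\in\N$. Algorithm~\ref{alg:rays} is $\eps$-DP and has error at most $5\sqrt n/e^\eps$ on $\cI_{\le n}$.
\end{theorem}

\begin{proof}
One user changes $(\ba,\bb)$ by one, so $(\hat\ba,\hat\bb)$ is $\eps$-DP, and so is the output. All lengths beyond the $s$-th are zero. By Observation~\ref{obs:redraw}, the error is thus at most the expected $\ell_1$-norm of the noise, which is $2s/\sinh\eps\le5\sqrt n/e^\eps$.
\end{proof}

\section{Lower Bound in the High-Privacy Regime}
\label{sec:lb}

We now turn to the main theorem.

\begin{theorem}\label{thm:lb}
Let $n\ge2$ and $\gamma:=\eps+\delta\le1/2$. The error of every $(\eps,\delta)$-DP algorithm on $\cI_{\le n}$ is at least
\[
\frac1{64}\min\left\{n,\ \sqrt{\frac n\gamma\log\frac1\gamma}\right\}.
\]
\end{theorem}

This contains~\cite[Theorem~7]{Man22}. Indeed, if $\frac{\log n}n<\eps<10^{-6}$ and $\delta<0.1\eps$, then $n\ge\frac1\eps\log\frac1\eps$ and $\frac1\gamma\log\frac1\gamma\ge\frac1{2\eps}\log\frac1\eps$, so the error is at least $0.01\sqrt{\frac n\eps\log\frac1\eps}$.

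The argument of Section~\ref{sec:overview} gives the following statement, in which $L$ is the number of different gaps and $R$ is the number of times each is used.

\begin{lemma}\label{lem:coins}
Let $L,R\in\N$ satisfy $\eps+\delta\le2^{-L}$ and $L2^LR^2\le n$. The error of every $(\eps,\delta)$-DP algorithm $\cA$ on $\cI_{\le n}$ is at least $L2^LR/16$.
\end{lemma}

To obtain the theorem, we take first $L$ and then $R$ as large as possible.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\Lambda=\min\{n,\frac1\gamma\log\frac1\gamma\}\ge2$, and let $L\in\N$ be the largest integer with $K:=L2^L\le\Lambda$. Then $2^L\le1/\gamma$, and $\Lambda<(L+1)2^{L+1}\le4K$. With $R=\lfloor\sqrt{n/K}\rfloor\ge\frac12\sqrt{n/K}$, Lemma~\ref{lem:coins} gives an error of at least $KR/16\ge\sqrt{nK}/32\ge\sqrt{n\Lambda}/64$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Let $k=2^{L-1}$ and $m=LR$, and define
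\begin{align}\label{eq:gaps}
(g_1,\dots,g_m)=(\underbrace{1,\dots,1}_{R},\ \underbrace{2,\dots,2}_{R},\ \underbrace{4,\dots,4}_{R},\ \dots,\ \underbrace{k,\dots,k}_{R}).
\end{align}
Let $v_0=0$ and $v_j=g_1+\dots+g_j$. Note that $v_j\le R(1+2+4+\dots+g_j)<2Rg_j$.

We draw a random input $\bp$ made of $m$ groups of coordinates, listed in the order $m,m-1,\dots,1$ (see Figure~\ref{fig:input}). Group $j$ has $k/g_j$ coordinates. According to an independent fair coin, they all equal $v_{j-1}$ or all equal $v_j$. This sequence is non-increasing, and each group sums to at most $2Rk$. Its size is thus at most $2Rkm=L2^LR^2\le n$.

Fix a coordinate $i$ in group $j$, and condition on the coins of the other groups. Two equally likely inputs $\bp^-\le\bp^+$ remain, at distance exactly $k$. Let $S$ be the event that the $i$-th output coordinate exceeds $(v_{j-1}+v_j)/2$. An output on the wrong side of this midpoint is off by at least $g_j/2$. Hence, under the conditioning,
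\begin{align*}
\E[|\cA(\bp)_i-p_i|]
&\ge\frac{g_j}2\cdot\frac{\Pr[\cA(\bp^-)\in S]+1-\Pr[\cA(\bp^+)\in S]}2\\
(\text{By Fact~\ref{fact:group}})\quad&\ge\frac{g_j}2\cdot\frac{1-k(\eps+\delta)}2\ \ge\ \frac{g_j}8.
\end{align*}
Averaging over the other coins and summing over all coordinates, we get
\[
\E[\|\cA(\bp)-\bp\|_1]\ge\sum_{j\in[m]}\frac k{g_j}\cdot\frac{g_j}8=\frac{km}8=\frac{L2^LR}{16}.
\]
Some outcome of the coins therefore has at least this expected error.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.3]
\foreach \xa/\xb/\ya/\yb in {0/1/10/14,1/2/6/10,2/4/4/6,4/6/2/4,6/10/1/2,10/14/0/1}{
  \fill[black!10] (\xa,0) rectangle (\xb,\ya);
  \filldraw[fill=black!45] (\xa,\ya) rectangle (\xb,\yb);
}
\draw[->] (0,0) -- (15.5,0) node[right] {$i$};
\draw[->] (0,0) -- (0,15.5) node[above] {$p_i$};
\foreach \y in {1,2,4,6,10,14}{\node[left] at (0,\y) {\scriptsize $\y$};}
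\end{tikzpicture}
\caption{The random input for $L=3$ and $R=2$. The light region is always present. Each dark rectangle consists of $k=4$ users and is present with probability $1/2$.}
\label{fig:input}
\end{figure}

\section{Discussion and Open Questions}

We close with three remarks on the scope of these proofs.

\begin{itemize}
\item \textbf{Dependence on $\delta$.} Theorem~\ref{thm:lb} is tight throughout its range. An $(\eps+\delta)$-DP algorithm is also $(\eps,\delta)$-DP, because probabilities with $Q\le e^{\eps+\delta}P$ satisfy $Q-\delta\le e^{-\delta}Q\le e^\eps P$. So Lemma~\ref{lem:alg-high}, applied with privacy parameter $\eps+\delta$, gives a matching upper bound.
\item \textbf{Unknown $n$.} Algorithm~\ref{alg:rays}, like the main algorithm of~\cite{Man22}, is given a bound on the size of its input. Manurangsi removes this assumption at the price of an additive $\exp(-\Omega(n))$ error, and asks whether that term is avoidable. Appendix~\ref{app:unknown} shows that it is.
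\item \textbf{Constants.} We have not optimized the constants. Does the optimal error under $\eps$-DP, divided by $\sqrt{n\log(1/\eps)/\eps}$, converge when $\eps\to0$ and $n\eps/\log(1/\eps)\to\infty$? If so, what is the limit?
\end{itemize}

\appendix

\section{Algorithm without a Bound on $n$}
\label{app:unknown}

Since $a_i=\max\{p_i-i+1,0\}$, the sequence $\ba$ decreases strictly until it reaches zero. The same holds for $\bb$, by considering columns in place of rows. This lets the algorithm decide for itself where to stop.

\begin{lemma}
For every $\eps\ge1$, there is an $\eps$-DP algorithm on the set of all partitions whose expected error on each input of size $n$ is at most $12(\sqrt n+2)/e^\eps$.
\end{lemma}

\begin{proof}
Reveal $a_1+Z_1,a_2+Z_2,\dots$, with independent $Z_i\sim\Geo(e^{-\eps})$, and stop at the first index $T$ with $a_T+Z_T\le0$. Let $\hat\ba$ consist of the first $T-1$ revealed values. Obtain $\hat\bb$ in the same way, and output $\Redraw(\hat\ba,\hat\bb)$. Each step $i>\sqrt n$ stops with probability at least $1/2$, so $\E[T]\le\sqrt n+2$.

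The probability of a transcript is a product of geometric masses, one for each revealed value. Passing to a neighbor changes at most one of them, by a factor of at most $e^\eps$. This proves privacy.

For utility, strict decrease and $0\le a_T\le-Z_T$ give $\sum_{i\ge T}a_i\le a_T^2\le Z_T^2$. As the $Z_i$ are integers, $\|\hat\ba-\ba\|_1\le\sum_{i\le T}Z_i^2$. The event $T\ge i$ is independent of $Z_i$, so this sum has expectation $\E[T]\cdot\E[Z_1^2]\le6(\sqrt n+2)/e^\eps$. The same bound holds for $\hat\bb$, and Observation~\ref{obs:redraw} finishes the proof.
\end{proof}

\section{The Matching Bounds}

For completeness, we reprove the two known results that make Theorems~\ref{thm:alg} and~\ref{thm:lb} tight. The first is essentially the argument of~\cite{Sur19} and~\cite[Appendix~C]{Man22}.

\begin{lemma}\label{lem:lb-low}
The error of every $(\eps,\delta)$-DP algorithm on $\cI_{\le n}$ is at least $\lfloor\sqrt n\rfloor(1-\delta)/(4e^\eps)$.
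\end{lemma}

\begin{proof}
Use the random input from the proof of Lemma~\ref{lem:coins} with $L=1$ and $R=\lfloor\sqrt n\rfloor$. Its size is at most $1+\dots+R\le n$. Now $\bp^-$ and $\bp^+$ are neighbors. With $Q=\Pr[\cA(\bp^+)\in S]$, each of the $R$ coordinates contributes at least $\frac14(e^{-\eps}(Q-\delta)+1-Q)\ge\frac14e^{-\eps}(1-\delta)$.
\end{proof}

The second is due to Suresh~\cite{Sur19}, whose algorithm has the further advantage of not knowing $n$. Our proof averages over blocks of growing length, as in Birg\'e's histogram for decreasing densities~\cite{Bir87b}.

\begin{lemma}\label{lem:alg-high}
For $\eps\le1/2$ and $n\in\N$, some $\eps$-DP algorithm has error at most $28\min\{n,\sqrt{n\log(1/\eps)/\eps}\}$ on $\cI_{\le n}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\frac1\eps\log\frac1\eps$. If $\Lambda>n$, output zero. Otherwise, let
\[
R=\lceil\sqrt{n/\Lambda}\rceil\le2\sqrt{n/\Lambda}\qquad\text{and}\qquad L=\lceil\log(1/\eps)\rceil+1\le3\log(1/\eps).
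\]
Starting from index $1$, form $m=LR$ consecutive blocks $J_1,\dots,J_m$ with the lengths $g_j$ in~\eqref{eq:gaps}. They cover $R(2^L-1)\ge R/\eps\ge R\sqrt\Lambda\ge\sqrt n$ indices, and hence the supports of $\ba$ and $\bb$. Release the $2m$ block sums of $\ba$ and $\bb$ with $\Geo(e^{-\eps})$ noise, which is $\eps$-DP. Estimate each covered $a_i$ and $b_i$ by its noisy block average, round to the nearest integer, and apply $\Redraw$.

If $g_j\ge2$, then every $i\in J_j$ satisfies $i>R(g_j-1)\ge Rg_j/2$. Since $\ba$ is non-increasing, replacing it by its exact block averages moves it in $\ell_1$ by at most
\[
\sum_{j\in[m]}g_j\sum_{i:\ i,i+1\in J_j}(a_i-a_{i+1})\le\frac2R\sum_{i\in\N}i(a_i-a_{i+1})=\frac2R\|\ba\|_1.
\]
The same holds for $\bb$, and $\|\ba\|_1+\|\bb\|_1\le n$. The noise adds at most $2m/\sinh\eps\le2m/\eps$ in expectation. Rounding at most doubles the distance to an integer vector. By Observation~\ref{obs:redraw}, the error is at most $4n/R+4LR/\eps\le4\sqrt{n\Lambda}+24\sqrt{n\Lambda}$.
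\end{proof}

\end{document}
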